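# Undecidability of Topographic Self-Organization under Correlational Learning at Non-Pisot Rates

Claude

*Autonomous unpublished manuscript*

**Abstract** We study two-layer winner-take-all networks with separable input relations, trained from uniformly random weights on uniformly random inputs by a rational correlational rule with a constant rate α. The probability of reaching a topographic mapping is computable if 1/(1−α) is a Pisot number. At every other rate, including every α < 0.245, no algorithm can tell whether this probability is near 0 or near 1, even for one fixed, specially constructed output layer.

## 1. Introduction

A mapping from input patterns to output cells is topographic when closeness of patterns corresponds to adjacency of their images. Networks of the type introduced in [Willshaw and von der Malsburg 1976] are meant to explain how learning produces such mappings from disordered weights.

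We use the model of [Sakamoto, Seki, and Kobuchi 2003], whose layers are graphs and whose inputs are arbitrary binary patterns. For correlational rules and separable relations, those authors prove that the stable mappings are exactly the topographic ones. They propose this as a means of predicting the eventual categorization. A prediction also requires knowing whether a stable mapping is reached. For one-dimensional layers, [Sakamoto and Kobuchi 2000] obtain convergence outside an explicit class of weights. Kohonen's related one-dimensional algorithm orders almost surely [Cottrell and Fort 1987], although metastable states can delay it [Erwin, Obermayer, and Schulten 1992].

Here we determine, for every rational correlational rule, the rates at which the stability theorem can be extended to an effective convergence criterion for general layers. They are exactly the rates for which q = 1/(1−α) is a *Pisot number*, that is, an algebraic integer greater than 1 whose other conjugates have modulus less than 1.

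Prediction is known to be PSPACE-hard for online gradient descent [Chatziafratis, Roughgarden, and Wang 2018]. It is undecidable for piecewise affine maps [Koiran, Cosnard, and Garzon 1994] and for replicator dynamics [Andrade, Frongillo, and Piliouras 2022]. Those simulations start from prepared states. Discounted sums give undecidable problems when several discount factors are available [Boker and Hefetz 2023]. In our setting the initial state and the inputs are random, and every update contracts every weight by the same factor. The arithmetic tool that overcomes this contraction is a density theorem of [Feng 2016].

## 2. The Model

Let G_I and G_O be finite undirected graphs with a loop at every vertex. Their vertices are the *cells* and the *outputs*, respectively. We write l ~ l′ for adjacency in G_O, and σ(X) for the set of cells adjacent to a cell of X. A *network* 𝒩 consists of these graphs, nonempty sets of cells X_1, …, X_N called *patterns*, and a reflexive closeness relation R on the patterns.

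Given weights w_lk ∈ [0,1], the *winner* f(X) is the output l maximizing Σ_{k∈X} w_lk. Ties go to the smallest index. A *step* presents a pattern X_j and makes the update

w_lk ← (1−α) w_lk + α δ([k ∈ σ(X_j)], [l ~ f(X_j)]),

where [·] is the truth value. We call f(X_j) the winner of the step.

Throughout, we fix α ∈ (0,1) and a rule δ: {0,1}² → [0,1] with rational values. The rule is *correlational*, meaning

v_0 = δ(0,1) − δ(0,0) < 0 < v_1 = δ(1,1) − δ(1,0).

Put β_ij = |X_i ∩ σ(X_j)| / |X_i| and γ = v_0/(v_0−v_1). We consider only *separable* networks, in which β_ij > γ for close pairs and β_ij < γ for all other pairs.

The mapping f is *topographic* if (X_i,X_j) ∈ R ⇔ f(X_i) ~ f(X_j) for all i and j. The condition is waived when f(X_j) is adjacent to every output, but the networks we construct have no such output. By the stability theorem, learning never changes a topographic mapping.

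**Definition 1.** Draw the initial weights independently and uniformly from [0,1], and present independent uniformly chosen patterns. Let τ be the first time at which f is topographic, and put p(𝒩) = Pr[τ < ∞].

Let y_i(l) be the mean of w_lk over k ∈ X_i. Up to a term independent of l, presenting X_j gives

y_i(l) ← y_i(l)/q + α K_ij [l ~ f(X_j)],  where K_ij = (v_1−v_0)(β_ij−γ).  (1)

Define the *score* after t steps by s_i(l) = q^t y_i(l). Two scores at time t differ by at most q^t. For the pattern X_i, we say that l *agrees* with a step presenting X_j if [l ~ f(X_j)] = [(X_i,X_j) ∈ R]. By (1) and separability, step t adds αq^t|K_ij| to the agreeing outputs and nothing to the others, apart from a common term.

Choose L with αq^L min|K_ij| > 1. To *hold* a pattern is to present it L times in a row.

**Lemma 1.** (a) A winner that agrees with a step is unchanged by it. In particular, presenting X_j preserves f(X_j).

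(b) After X_j is held, for each X_i every agreeing output has a higher score than every disagreeing output.

*Proof.* An agreeing output receives the largest increment, which gives (a). In (b), all L steps favor the same outputs, and the last increment alone exceeds any difference present before the first. ∎

## 3. Pisot Rates and Computability

We first treat the rates at which prediction is possible. The finiteness argument goes back to [Garsia 1962].

**Theorem 2.** If q is a Pisot number, then p(𝒩) lies in ℚ(q) and can be computed exactly from 𝒩.

*Proof.* By (1), a difference Δ = y_i(l) − y_i(l′) ∈ [−1,1] becomes Δ/q + αd. Here d belongs to the finite rational set 𝒟 = {0, ±K_ij}, and is determined by the presented pattern and its winner. Comparing the new difference with a number θ amounts to comparing Δ with qθ − (q−1)d.

Let Θ be the smallest set that contains 0 and is closed under the maps θ ↦ qθ − (q−1)d, d ∈ 𝒟, whenever the result lies in [−1,1]. Let Q be a common denominator of 𝒟. For θ ∈ Θ, the number Qθ is a polynomial in q with uniformly bounded integer coefficients. It is bounded by Q, and its other conjugates are bounded by geometric series. Only finitely many algebraic integers of ℚ(q) obey such bounds, so Θ is finite and can be listed.

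Record which of <, =, > holds between each difference and each element of Θ. This record determines f. Together with the presented pattern it determines the next record, since comparisons with numbers outside [−1,1] are known. The records therefore form a finite Markov chain with rational transition probabilities. Its initial probabilities are volumes of polytopes defined over ℚ(q), which can be computed by triangulation. The required hitting probability follows by linear algebra. ∎

## 4. Counter Machines and Guarded Systems

From here through Theorem 8 and its proof, q is not a Pisot number. We use two published results.

- [Feng 2016, Theorem 1.2] Let q > 1 and let m be a positive integer. The finite sums Σ_{j≥0} k_j q^j with k_j ∈ {0, ±1, …, ±m} are dense in ℝ if and only if q < m+1 and q is not Pisot. We take m = ⌊q⌋.
- [Minsky 1967] A two-counter machine M can increment a counter, branch on whether a counter is zero (decrementing it if not), and halt. Start it with counters (x,0), where x ≥ 1. Halting is undecidable for x = 1 as M varies, and also for one fixed M as x varies.

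The first reduction uses only strict inequalities, in the spirit of [Henzinger and Raskin 2000].

**Definition 2.** A *flow program* is a finite directed graph with a start node and a final node. Each node z carries a vector d_z ∈ ℤ⁷, and each edge carries a test ξ_r > 0 or ξ_r < 0. A run begins at the start node with any ξ ∈ ℝ⁷. At a node z it may add any real multiple of d_z to ξ, and it may follow any edge whose test holds.

**Lemma 3.** From (M,x) one can compute a flow program with the following properties.

(a) If a run reaches the final node along t edges, then M halts on x within t steps.

(b) If M halts on x, some run from ξ = 0 reaches the final node.

The program depends on x only through two vector entries ±(2x−1). All other entries are 0 or ±1.

*Proof.* Name the coordinates u⁺, u⁻, m_1⁺, m_1⁻, m_2⁺, m_2⁻ and tmp, and let 1_r denote a unit vector. We compare ξ with an ideal vector ξ\*, using two subroutines.

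- clear(r) is a node with vector 1_r and exit test ξ_r < 0. Its ideal effect sets ξ\*_r to 0.
- move(r,U), for r ∉ U, is a node with vector Σ_{s∈U} 1_s − 1_r and exit test ξ_r > 0, followed by clear(r). Its ideal effect adds ξ\*_r to each ξ\*_s with s ∈ U, and then sets ξ\*_r to 0.

The first test of move admits exactly the multiples smaller than the old ξ_r. Hence both subroutines preserve the coordinatewise inequality ξ ≤ ξ\*. Both can also be passed from any ξ, with an effect arbitrarily close to the ideal one. When ξ\*_tmp = 0, the sequence move(r,{s,tmp}), move(tmp,{r}) ideally adds coordinate r to coordinate s and changes nothing else.

The program first clears every coordinate. It then visits a node with exit test ξ_{u⁺} > 0, whose vector d has entries ±1 at u^±, ±(2x−1) at m_1^±, ∓1 at m_2^± and 0 at tmp. The multiple θ used there must be positive. Put ξ\* = θd, so that ξ ≤ ξ\*.

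A counter of value k is represented by the ideal values ±(2k−1)θ at its coordinates m^±. An increment adds u^± to m^± twice, and a decrement adds u^∓ to m^± twice. A branch is a node with vector 0 and two edges, testing ξ_{m⁺} > 0 for "nonzero" and ξ_{m⁻} > 0 for "zero". The halting instruction is the final node.

Since ξ ≤ ξ\*, only correct branches can be taken, which proves (a). For (b), take θ = 1 and follow the finite computation, keeping every error below 1. ∎

We next replace the graph of the program by linear inequalities.

**Definition 3.** A *guarded system* is a finite set A of *actions*. Each action has a finite, possibly empty, set of *guards* g(n) = Σ_{b∈A} g_b n_b with integer coefficients. Action a *reads* b if g_b ≠ 0 for some guard g of a. We require that all these nonzero coefficients g_b have one value κ_ab, that no action reads itself, and that no two actions read each other.

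An action is *enabled* at n if all its guards are positive. A run starts at n = 0, and each move adds a positive amount to n_a for an enabled action a.

**Definition 4.** An *ℓ-schedule* is a finite word of actions and blanks, in which an action a at position k adds q^k to n_a, starting from n = 0. The word is divided into *stages*. Each stage begins with ℓ blanks. Its actions are enabled at its beginning and do not read one another.

**Lemma 4.** From (M,x) one can compute a guarded system with an action e such that the following hold.

(a) If a run of t moves enables e, then M halts on x within t steps.

(b) If M halts on x, then for every ℓ some ℓ-schedule not containing e ends with e enabled.

Only the magnitudes of the nonzero coefficients depend on x, and they are at most C = ⌊q⌋(2x−1).

*Proof.* We use a ring of three registers P_0, P_1, P_2, as in the token rings of [Dijkstra 1974]. Their values are the nodes and edges of the flow program. A fourth register F has as its values 0 and the tests.

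The weight of a value V in a register is the sum of n_a over the actions that write V there. The register *shows* V if V outweighs every other value. This condition is a set of guards with coefficients 0 and ±1. After a move, a register can newly show only the value just written.

There are also actions flow(z,k), for each node z and each integer k with 0 < |k| ≤ ⌊q⌋. They define the vector ξ(n) = Σ k n_{flow(z,k)} d_z. The table lists all actions. In it, ρ ranges over the edges and leads from z to z′ with test φ.

| Action | Enabled when |
|---|---|
| write the start node to P_0 | always |
| write ρ to P_0 | P_2 shows z and F shows 0 |
| write z′ to P_0 (one action for each ρ) | P_2 shows ρ and F shows φ |
| write V to P_i (i = 1, 2) | P_{i−1} shows V |
| write 0 to F | always |
| write φ to F | φ holds at ξ(n) |
| flow(z,k) | P_0, P_1 and P_2 all show z |
| e | P_2 shows the final node |

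The requirements of Definition 3 can be read from the table.

(a) After t moves, call z *attainable* if some run of the flow program with at most t edges ends at z with vector ξ(n). We claim two invariants.

- If some P_i shows a node, that node is attainable.
- If some P_i shows an edge leaving z with test φ, then z is attainable. If F also shows φ, then φ holds at ξ(n).

Initially nothing is shown. The start node is attainable with any vector. Copying between registers preserves both claims. An edge is written to P_0 only when its source is attainable and F shows 0. Its target is written only when the second invariant allows the edge to be followed. The register F begins to show φ only when φ holds. Finally, ξ(n) changes only by a multiple of d_z, and only while all three P_i show z.

Thus the invariants hold, and e is enabled only if the final node is attainable. Lemma 3(a) applies.

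(b) Fix the path given by Lemma 3(b). The tuples of multiples that pass all its tests form a nonempty open set. This set contains a product of open intervals J_1 × J_2 × ⋯, with one factor for each visit to a node.

We perform each write as one stage, repeating its action until the register shows the value. First write the start node to P_0, P_1 and P_2. At the i-th visit, to a node z, use one stage that places flow(z,k_j) at position k\*+j, with a blank if k_j = 0. Here k\* is the first position after the initial blanks. This stage adds q^{k\*} Σ_j k_j q^j times d_z to ξ(n). By Feng's theorem the multiple can be placed in J_i.

To follow the next edge ρ, write 0 to F, then ρ to P_0, P_1, P_2, then its test to F, and then its target to P_0, P_1, P_2. At the end of the path, e is enabled. ∎

## 5. Realization by a Separable Network

We realize the system of Lemma 4 using an auxiliary graph of *sites*.

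- The *core* sites are the actions and two further sites D and T. They are pairwise joined. The sites e and T form group 2, and the other core sites form group 1.
- Each core site c has a *link* c′, joined to c and to a common *hub* h. A link belongs to the group of its core site.
- Each of the preceding sites has two *beacons*, joined to that site alone.

**Patterns.** A beacon has several patterns, and every other site has one. Two patterns are close when their sites are equal or joined. We prescribe β_ab = γ + (1−γ)|κ_ab|/C when action a reads action b. We prescribe overlap 1 for all other ordered close pairs, and 0 for the remaining pairs.

To obtain these overlaps, let ν be their least common denominator, and take the patterns to be disjoint sets of ν cells. For distinct close patterns, join the first νβ_ij cells of X_i to the first νβ_ji cells of X_j. The network is separable, and in the three cases K equals v_1|κ_ab|/C, v_1 and v_0, respectively.

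**Outputs.** Each site i owns a clique O_i of outputs.

| Site | Outputs |
|---|---|
| action a | on_a, rest_a, and off_{a,g} for each guard g |
| T | on_T, off_T, rest_T |
| D | off_D, rest_D |
| link c′ | in_c, out_c |
| hub h | h_1, h_2 |
| beacon b | o_b |

For distinct actions a and b, put B_ab = 0 if one reads the other with a negative coefficient, and B_ab = 1 otherwise. Then B_ab − sgn g_b ∈ {0,1} for every guard g of a. The edges between different cliques are as follows.

1. The output o_b is adjacent to all outputs of the site joined to b.
2. The output in_c is adjacent to all of O_c and to h_k, where k is the group of c. The output out_c is adjacent to O_c ∖ {rest_c} and to both h_1 and h_2.
3. Each rest_c is adjacent to all core outputs, and on_T ~ on_e.
4. For distinct actions, on_a ~ on_b if B_ab = 1, and off_{a,g} ~ on_b if B_ab − sgn g_b = 1. Always off_{a,g} ~ off_{b,g′}.

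Finally, we replace each output by consecutively numbered copies, adjacent to one another and with the same neighbors. Copies receive equal increments, so we treat them as one output whose score is their maximum. The numbers of copies and of beacon patterns are chosen in Lemma 9.

Write f(i) for the winner of a pattern of site i. Edges run only between outputs of equal or joined sites. Hence a mapping with f(i) ∈ O_i for all i is topographic exactly when joined sites have adjacent winners. One such mapping f\* takes h_1, every o_b, the outputs rest_c and in_c in group 1, and the outputs on_c and out_c in group 2. It is realized by giving weight 1 from each pattern to its image and weight 0 elsewhere.

**Definition 5.** The *margins* are μ_{a,g} = s_a(on_a) − s_a(off_{a,g}) and μ_T = s_T(on_T) − s_T(off_T). A state is *settled* if all margins are negative and, for every pattern of every site i, each output in O_i has a higher score than each output outside O_i.

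**Lemma 5.** After a settled state, f(i) ∈ O_i holds for all i under every input sequence.

*Proof.* Fix i and an output l ∈ O_j with j ≠ i. Consider the sites k that are joined to i and are also equal or joined to j. We find π ∈ O_i adjacent to every output of all these sites.

If i is a beacon, take o_i. Otherwise rule 1 lets us disregard the beacons of i, and there are three cases.

- Let i = c be a core site. Only c is equal or joined to both c′ and another core site. So either the sites k all lie in the core, and we take rest_c, or the only one is c′, and we take any other output of O_c.
- Let i = c′. Only c′ is equal or joined to both c and h, so at most one of these occurs. Take in_c for c and out_c otherwise.
- Let i = h. At most one link occurs, and we take the hub output of its group, or either one if none occurs.

Now argue by induction on time, and consider a step at a site k with winner in O_k. If k = i or k is not joined to i, then all of O_i agrees with the step. If k is joined to i and l agrees, then k is one of the sites above, so π agrees too. Thus π stays ahead of l. ∎

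Put ω = αv_1/C. After a settled state, (1) and the edge rules show that step t affects the margins only in the following ways.

- (M1) A winner on_b, with b an action, adds ωq^t g_b to each μ_{a,g}.
- (M2) A winner off_{b,g′} may decrease margins μ_{a,g}.
- (M3) A winner on_e increases μ_T, and a winner on_T increases the margins of e.

**Lemma 6.** If f is topographic t steps after a settled state, then M halts on x within t steps.

*Proof.* Suppose f(h) = h_2. Then every link of group 1 has its out winner, so no core site of group 1 has its rest winner. But off_D is adjacent to no on or off output of an action, which is a contradiction. Hence f(h) = h_1. In the same way neither e nor T has its rest winner, and adjacency forces f(T) = on_T.

Thus μ_T ≥ 0, and by (M3) some step since the settled state had winner on_e. Before the first such step μ_T was negative, so on_T never won. During that period, let n_b accumulate ωq^{t′} over the steps t′ with winner on_b. By (M1) and (M2), μ_{a,g} < g(n) throughout the period. Since on_a can win only when its margins are nonnegative, these steps form a run of the guarded system that enables e. Lemma 4(a) applies. ∎

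Random inputs will usually spoil a computation. The next lemma shows that a fresh one can always be started.

**Lemma 7.** Suppose M halts on x. There is a number Λ such that, from every state reachable from a settled state, some input sequence of length at most Λ produces f\*.

*Proof.* By Lemmas 1 and 5, holding a site j changes only those winners that belong to sites joined to j and are not adjacent to f(j). It replaces them by adjacent outputs in their own cliques.

*Case 1: f(h) = h_1.* Hold h, so that e′ and T′ take their out winners. Hold T′, so that f(T) ≠ rest_T. Hold T. Now every core site of group 1 has its rest winner, and f(e) is on_e or rest_e.

If f(e) = on_e, then f(T) = on_T. Holding each core site of group 1 gives its link the in winner, and we reach f\*. If f(e) = rest_e, hold e and then e′. This gives f(e′) = in_e and f(h) = h_2, and we pass to Case 2.

*Case 2: f(h) = h_2.* Hold h, so that all links of group 1 take their out winners. Let t be the current time.

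Fix, independently of the state, an L|A|-schedule from Lemma 4(b). Let η > 0 be a lower bound for the guards of each stage's actions at the beginning of that stage, and for the guards of e at the end. Choose k_0 with ωq^{k_0}η > 1, and present a beacon k_0 times. This changes no winner and no margin.

Then play the schedule. For an action, present its pattern. Use the initial blanks of each stage to hold the links of its actions, and present a beacon at every remaining blank. As long as every presented action has had its on winner, (M1) gives

μ_{a,g} ≥ q^t (ωq^{k_0} g(n) − 1),

where n is the current vector of the schedule.

So each action a of a stage begins that stage with positive margins. Holding a′ excludes rest_a and therefore gives f(a) = on_a. These winners persist through the stage by Lemma 1(a), because B_ab = 1 for actions that do not read one another. Since on_a ~ out_a and out_a ~ h_2, the winners of the links and the hub do not change. By induction on the stages, the schedule ends with all margins of e positive.

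Take any action a ≠ e, and hold D′, D, a, a′, h and e′ in this order. No margin changes, and we obtain successively

f(D) = off_D, f(a) = rest_a, f(a′) = in_a, f(h) = h_1, f(e′) = out_e, f(e) = on_e.

Hold e, so that μ_T > 0 by Lemma 1(b). Now apply Case 1. Holding T′ gives f(T) = on_T, and holding T preserves on_e, so Case 1 ends at f\*.

The lengths of all these sequences are bounded independently of the state. ∎

## 6. Random Initial Weights and Undecidability

We can now state the main theorem.

**Theorem 8.** Fix a rational correlational rule, a rate α for which 1/(1−α) is not Pisot, and a rational ε > 0. From (M,x) one can compute a separable network 𝒩 that has a topographic winner function and satisfies the following.

I) If M does not halt on x, then p(𝒩) ≤ ε.

II) If M halts on x after S steps, then Pr[S ≤ τ < ∞] ≥ 1−ε.

The output graph, the number of patterns and the relation R do not depend on x. If α < 1/2 and x = 1, every pattern is a single cell.

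One more lemma is needed, to pass from random weights to settled states.

**Lemma 9.** The numbers of beacon patterns and output copies can be chosen, computably and independently of x, so that a settled state is reached with probability at least 1−ε.

*Proof.* List the beacons as b_1, …, b_r, and fix a positive integer L_0 with αq^{L_0} min(v_1,−v_0) > 1. Give each beacon H times as many patterns as all later beacons and all non-beacon sites together. Except with probability at most (L_0+r)/H, the first L_0 steps present b_1, and the beacons first appear in their listed order, before any other site. Choose H so that this bound is at most ε/2.

Rank the outputs with o_{b_1}, …, o_{b_r} first and the on outputs last. Give the last output one copy, and give every other output H′ times as many copies as all later outputs together. For one pattern, the initial scores of all copies are independent with a common continuous law. So a given output fails to beat all later ones with probability at most 1/(H′+1). Choose H′ so that the initial scores of every pattern follow the ranking, except with probability at most ε/2.

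Assume both good events, and consider the steps up to the first appearance of b_r. An output that disagrees with a beacon step at a time at least L_0 loses more than 1 against the agreeing outputs, and hence loses any initial lead.

We show by induction that each step presenting b_k has winner o_{b_k}. For a pattern of b_k, this output has agreed with every previous step, so it still beats all lower-ranked outputs. Each o_{b_j} with j < k has disagreed with a presentation of b_j at a time at least L_0, so it is beaten too.

Now take a pattern of any site i at the end of this period. All of O_i has agreed with every step. Every other output l has disagreed with all presentations of some beacon, one of which came at a time at least L_0:

- If l belongs to a non-beacon site j ≠ i, use a beacon of j other than i.
- If l = o_b and i is not joined to b, use b.
- If l = o_b and i is joined to b, use the other beacon of i.

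Hence O_i beats all other outputs. The margins began negative and have not changed, so the state is settled. ∎

*Proof of Theorem 8.* Take the network of Section 5 with the numbers from Lemma 9. Its construction uses α only through the fixed integers ⌊q⌋ and L_0. The output graph uses only the signs of the coefficients, and the sites do not depend on x. If α < 1/2 and x = 1, then C = 1, so all overlaps are 0 or 1 and ν = 1.

Let t_0 be the first time at which the state is settled. It is finite with probability at least 1−ε. If t_0 and τ are both finite, then f is topographic at time t_0+τ by stability. By Lemma 6, M then halts within τ steps.

I) If M does not halt, it follows that τ = ∞ whenever t_0 is finite.

II) If M halts after S steps, it follows that τ ≥ S whenever t_0 is finite. By Lemma 7, each block of Λ steps after t_0 ends in a topographic mapping with conditional probability at least N^{−Λ}. So τ is almost surely finite whenever t_0 is. ∎

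**Corollary.** Fix a rational correlational rule, a rate with q not Pisot, and a rational ε with 0 < ε < 1/2.

(a) No algorithm distinguishes separable networks with p(𝒩) ≥ 1−ε from those with p(𝒩) ≤ ε. This holds for one suitable fixed output graph, number of patterns and relation R. For α < 1/2 it also holds, with varying graphs, for single-cell patterns.

(b) There is no computable function Φ of the network size such that Pr[τ ≤ Φ(size)] > ε for all separable networks with p(𝒩) ≥ 1−ε.

*Proof.* For (a), apply Theorem 8 to the two forms of Minsky's theorem. In (b), part II would give S ≤ Φ(size) for every halting computation, and halting would be decidable. ∎

## 7. Concluding Remarks

We examined how far the equivalence of stable and topographic mappings can be extended toward a prediction of learning. For separable networks and any fixed rational correlational rule, we found the following.

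1) The probability of self-organization from random weights is computable if and only if 1/(1−α) is a Pisot number. Among rational rates, this leaves exactly 1/2, 2/3, 3/4, …. Since the least Pisot number is 1.3247… [Siegel 1944], it leaves no rate below 0.245.

2) At every other rate the outcome is undecidable even when the output graph and the closeness relation, and hence the set of topographic mappings, are fixed. The time to self-organize has no computable bound.

The proofs use exact arithmetic, as the model does, and specially constructed graphs. They make no claim about output layers that are lines or lattices. They do show that, at non-Pisot rates, any effective criterion for convergence needs restrictions beyond separability.
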